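# What Is the Price of Editing a Frozen Representation from Labels Alone?

Claude

*Autonomous unpublished manuscript*

## Abstract

An editor with only task labels does not know which attribute it should hide. We compare it with an oracle that does, and determine the worst-case excess leakage. Suppose the editor has a predictor with excess loss at most $\alpha$ whose outputs have dimension $d$. The editor may raise the task loss by $\beta>\alpha$, and the oracle may raise it by $\varepsilon$. Under log loss or Brier loss, as these quantities shrink in proportion, the minimax excess leakage converges to
$$\frac d2\log\Big(1+\frac{(\sqrt\alpha+\sqrt\varepsilon)^2}{\beta-\alpha}\Big).$$
With an exact posterior and equal budgets, this is half a bit per dimension. Adding Gaussian noise to the suitably parametrized prediction attains the limit, and the converse covers all nonlinear and randomized edits. Away from the limit, the same family of edits is optimal for each individual predictor up to universal constants under Brier loss. We also determine the order of the price in probe accuracy, and show that further labelled data cannot lower the worst-case price at a given $\alpha$.

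## 1 Introduction

Editing a frozen representation should keep the task while hiding an attribute such as a background, a domain, or a demographic trait. Erasure methods usually need annotations of that attribute. Xiang and Zhou [2026] asked what can be done with task labels alone. They showed that labels identify the posterior quotient $\eta(X)=P(Y\mid X)$ and no finer semantic decomposition. They then proposed to protect an estimate of the quotient and delete residual directions.

Their experiments measure attribute leakage against task damage, which raises a question that identifiability does not answer. How much more must a label-only edit leak than an edit designed for the attribute? If no task loss is allowed, the answer is nothing, since every lossless edit determines the quotient. But an oracle with a positive budget can alter the quotient in exactly the way that hides its attribute. The label-only editor has to compete with all such oracles at once.

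This paper solves that problem in three steps. First, we find the exact minimax excess leakage at small budgets, including the effect of estimating the posterior (Theorem 1). An optimal edit adds noise to the quotient and discards everything else. Second, we show that under Brier loss this edit is within universal constants of optimal at finite budgets, with no regularity assumption on the predictor (Theorem 2). Third, we show that the obstruction persists for binary attributes measured by probe accuracy, and for editors with any finite labelled sample (Theorems 3 and 4).

The upper bounds adapt the rate-loss argument of Ziv [1985] and Zamir [1996]. The main new ingredients are the converses, which construct attributes that an oracle can hide cheaply and that every accurate label-only edit exposes.

## 2 Leakage regret in the label-only regime

Let $X$ have an atomless law on a standard Borel space. Let $Y\in[K]$ have posterior $\eta(X)$ in the probability simplex $\Delta\subset\mathbb R^K$. An *edit* $Z$ is generated from $X$ by a Markov kernel into a standard Borel space, using fresh randomness. An *attribute* $E$ is any finite-valued variable jointly distributed with $(X,Y)$. Logarithms are natural.

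We treat two task losses. Each has a convex potential $\Phi$, a Bregman divergence $B$, and a coordinate map $\psi$.

| Loss | $\Phi(p)$ | $B(p,q)$ | $\psi(p)$ |
|---|---|---|---|
| Brier | $\sum_y p_y^2$ | $\sum_y(p_y-q_y)^2$ | $p$ |
| Log | $\sum_y p_y\log p_y$ | $\sum_y p_y\log(p_y/q_y)$ | $(\sqrt{2p_y})_y$ |

The *cost* of an edit is the increase in Bayes risk:
$$\mathrm{Cost}_\eta(Z)=\mathbb E\Phi(\eta(X))-\mathbb E\Phi(\mathbb E[\eta(X)\mid Z])=\min_g\mathbb E B(\eta(X),g(Z)).$$
For log loss it equals $I(X;Y\mid Z)$. The *regret* of $Z$ against oracles with budget $\varepsilon$ is
$$\mathrm{Reg}_\eta(Z;\varepsilon)=\sup_E\Big[I(E;Z)-\inf_{T:\ \mathrm{Cost}_\eta(T)\le\varepsilon}I(E;T)\Big].$$
The oracle edit $T$ is designed with full knowledge of the law of $(X,Y,E)$. Like $Z$, it receives only $X$ as input.

The label-only editor knows $P_X$ and a fitted predictor $f$ with excess loss at most $\alpha$. That is, it knows that the posterior lies in
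$$\mathcal N_\alpha=\{\eta:\ \mathbb E B(\eta(X),f(X))\le\alpha\}.$$
The case $\alpha=0$ is the population setting, in which $P_{X,Y}$ is known. The *price of label-only editing* is
$$\mathrm{Price}(\alpha,\varepsilon,\beta)=\inf_Z\Big\{\sup_{\eta\in\mathcal N_\alpha}\mathrm{Reg}_\eta(Z;\varepsilon)\ :\ \sup_{\eta\in\mathcal N_\alpha}\mathrm{Cost}_\eta(Z)\le\beta\Big\}.$$

Suppose the law of $f(X)$ is a countable sum of mutually singular measures $\mu_i$. Suppose each $\mu_i$ is absolutely continuous with respect to volume on an embedded $C^1$ submanifold of the open simplex, of dimension $k_i\ge0$. We then say that $f(X)$ has *dimension* $d=\sum_i k_i\,\mu_i(\Delta)$, and *pure* dimension if all $k_i$ equal $d$. For example, a softmax-linear probe on features with a density has pure dimension equal to the rank of its logit differences.

Throughout, we write
$$V=\psi(f(X)),\qquad \rho=\sqrt\alpha+\sqrt\varepsilon,$$
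and $G$ is an independent standard Gaussian vector in $\mathbb R^K$.

**Theorem 1 (Exact price).** *Let $f(X)$ have dimension $d>0$, and let $\varepsilon>0$ and $\beta>\alpha\ge0$. For either loss,*
$$\lim_{t\downarrow0}\mathrm{Price}(\alpha t^2,\varepsilon t^2,\beta t^2)=P_\star:=\frac d2\log\Big(1+\frac{(\sqrt\alpha+\sqrt\varepsilon)^2}{\beta-\alpha}\Big).$$
*The limit is attained by $Z=V+\sigma_t\,t\,G$, for suitable $\sigma_t\to\sqrt{(\beta-\alpha)/d}$.*

The limit depends on the feature distribution only through $d$. For $\alpha=0$ and $\varepsilon=\beta$ it is $d/2$ bits. By monotonicity in $\beta$, it is infinite when $\beta\le\alpha$.

The noise is essential. A deterministic edit with atomless output has infinite regret for every $\varepsilon>0$ (Lemma 7(a)). This applies to an atomless posterior quotient, and to every nonzero linear projection of features with a density.

The upper bound starts by drawing $Z$ and $T$ independently given $X$, so that
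$$I(E;Z)-I(E;T)\le I(E;Z\mid T)\le I(X;Z\mid T).\tag{1}$$
A cheap $T$ nearly determines $V$, so the right side is bounded by a Gaussian channel capacity. For the converse, the attribute is a noisy copy of the prediction, and the oracle pushes each prediction away from that copy. The true posterior is displaced in the same direction, which explains why $\sqrt\alpha$ and $\sqrt\varepsilon$ add. Appendix A contains all proofs.

## 3 Noisy-quotient editing at finite budgets

With many classes, realistic budgets may be far from the limit in Theorem 1. We now let $f$ be any measurable predictor. Write $\mathrm{Var}$ for the trace of a covariance matrix, and define
$$Z_s=\sqrt s\,V+G,\qquad m(s)=\mathbb E\,\mathrm{Var}(V\mid Z_s),\qquad s(u)=\inf\{s\ge0:m(s)\le u\}.$$
The denoising curve $m$ is determined by the predictor and the unlabelled features.

**Theorem 2 (Instance optimality).** *Let $\varepsilon,\beta>0$.*

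*(a) For Brier loss, let $\alpha\ge0$, $u>\beta$ and $u\ge\rho^2/2$. Then*
$$\mathrm{Price}(\alpha,\varepsilon,\beta)\ge\frac18\Big(1-\frac\beta u\Big)\rho^2s(u),$$
*while for every $\eta\in\mathcal N_\alpha$,*
$$\mathrm{Cost}_\eta(Z_{s(u)})\le(\sqrt\alpha+\sqrt u)^2,\qquad \mathrm{Reg}_\eta(Z_{s(u)};\varepsilon)\le\tfrac12\rho^2s(u).$$

*(b) For log loss, let $\alpha=0$, $\varepsilon\le\beta\le1$ and $\Lambda=4+2\log(K/\varepsilon)$. Then $Z_{s(4\beta)}$ has cost at most $\Lambda\beta$ and regret at most $8\Lambda\,\mathrm{Price}(0,\varepsilon,\beta)$.*

Take $u=2\beta$ in part (a), with $\alpha,\varepsilon\le\beta$. The regret of the Gaussian edit is then at most eight times that of any label-only edit with budget $\beta$. Its cost is at most $6\beta$, and at most $2\beta$ when $\alpha=0$. These constants hold for every $K$ and every predictor, including discrete and highly anisotropic ones.

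## 4 Probes, samples, and trust

Leakage is often reported as probe accuracy. Let $\mathrm{Acc}(E\mid Z)=\mathbb E\max_eP(E=e\mid Z)$. Define $\mathrm{Reg}^{\rm acc}$ and $\mathrm{Price}^{\rm acc}$ by using this quantity in place of $I(E;Z)$.

**Theorem 3 (Probe accuracy).** *Let $f(X)$ have pure dimension $d\ge1$, let $\varepsilon,\beta>0$, and put $\theta=\sqrt{d\varepsilon/\beta}$. For either loss, as $t\downarrow0$,*
$$c(\theta)-o(1)\le\mathrm{Price}^{\rm acc}(0,\varepsilon t^2,\beta t^2)\le\frac\theta2+o(1),\qquad c(\theta)=\begin{cases}\theta/8,&\theta\le2,\\ \frac12-\frac1{2\theta},&\theta\ge2.\end{cases}$$
*The lower bound is witnessed by a binary attribute whose probe accuracy after the oracle edit is $\frac12+o(1)$.*

The price in accuracy therefore has order $\min\{1,\sqrt{d\varepsilon/\beta}\}$. Consider equal small budgets and $d=100$. Every label-only edit then exposes some binary attribute with accuracy at least $0.95-o(1)$, although an oracle reduces that attribute to chance.

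So far the editor has used labels only through $f$. Access to a sample does not improve its worst-case guarantee.

**Theorem 4 (Further labels do not lower the price).** *In the setting of Theorem 1, fix $\gamma\in(0,1)$. The following holds for all sufficiently small $t$. For every $n$ and every measurable rule mapping $n$ i.i.d. labelled examples $S$ to an edit $Z_S$, there is $\eta\in\mathcal N_{\alpha t^2}$ such that, on an event of probability at least $1-\gamma$,*
$$\mathrm{Cost}_\eta(Z_S)>\beta t^2\quad\text{or}\quad\mathrm{Reg}_\eta(Z_S;\varepsilon t^2)\ge P_\star-\gamma.$$

Labels can lower the price when a model for $\eta$ converts them into a smaller $\alpha$. Without such a model, they cannot remove the contribution of $\alpha$.

## 5 Discussion

The results support estimating the quotient first, but they change the next step. Against an unknown attribute, the editor should spend its budget blurring the estimated quotient. Keeping residual directions cannot improve the limit in Theorem 1.

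The scope has several limits. The criterion is worst-case, and the witnessing attributes can be intricate functions of $X$, so a restricted attribute class may have a lower price. Only the declared task is protected, and each example is released once. The exact formula is a limit at fixed $f$ and $K$, and the bound $\alpha$ must be supplied. We do not know whether the logarithm in Theorem 2(b) is necessary, and the constants in Theorem 3 do not match. We report no experiments.

## 6 Related work

The label-only question and the quotient-first principle come from Xiang and Zhou [2026]. They rest on the theory of sufficiency and its approximate versions [Blackwell, 1953, Le Cam, 1964].

Our oracle solves a privacy-funnel problem [Makhdoumi et al., 2014]. Concept-erasure theory studies a specified attribute, either in the population [Belrose et al., 2023, Basu Roy Chowdhury et al., 2025] or from attribute-labelled samples [Kaleem, 2026]. Diaz et al. [2020] allow its joint law to range over a small ball. Stadler et al. [2024] quantify over all attributes and show that, for strictly positive posteriors, useful representations leak more than the label does. We use a different benchmark, namely the best feasible edit for each attribute.

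The closest mechanism is due to Bell [2026], who releases a Gaussian-perturbed quotient of a hidden state and bounds its total leakage by a channel capacity. Our contribution is the optimality of such a release relative to attribute-aware oracles, together with the exact value. We know of no earlier matching converse for this criterion.

Several proof ideas are borrowed:

- Inequality (1) followed by a capacity bound is the rate-loss argument of Ziv [1985] and Zamir [1996].
- The small-noise estimates are related to Linder and Zamir [1994] and Wu and Verdú [2011].
- Lemma 7 is a purification argument in the spirit of Dvoretzky et al. [1951].
- Liu and Zadik [2026], following Zadik's Gaussian argument, use posterior replicas to compare estimation with rate–distortion.
- The oracle in Theorem 3 is a local quantile repair [Feldman et al., 2015].
- Theorem 4 uses the random-cell method of no-free-lunch proofs [Devroye, 1982].

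## 7 Conclusion

At small budgets, not knowing the attribute has an exact price, set by the dimension of the prediction, its estimation error, and the two task budgets. A noisy estimate of the posterior quotient attains that price.

## A Additional theory and proofs

### A.1 Conventions and local geometry

We abbreviate $\eta(X)$ and $f(X)$ to $\eta$ and $f$. The Jacobian $\psi'(p)$ is diagonal and invertible on the open simplex. For both losses,
$$|\psi(p)-\psi(q)|^2\le2B(p,q).\tag{2}$$
For log loss this is the Hellinger–KL inequality. By Taylor expansion, as $p,q$ tend to a point $p_0$ of the open simplex,
$$B(p,q)\ \text{ and }\ |\psi(p)-\psi(q)|^2\ \text{ are both }\ (1+o(1))\,|\psi'(p_0)(p-q)|^2.\tag{3}$$

Let $F(k,x)=\frac k2\log(1+x/k)$, with $F(0,x)=0$. On $[0,\infty)^2$ this function is continuous, jointly concave, and nondecreasing in each argument. Since Gaussians maximize entropy for a given covariance, any $\xi\in\mathbb R^K$ independent of $G$ satisfies
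$$I(\xi;\xi+\sigma G)\le\tfrac12\log\det\Big(\mathrm{Id}+\frac{\mathrm{Cov}\,\xi}{\sigma^2}\Big)\le F\Big(K,\frac{\mathrm{Var}\,\xi}{\sigma^2}\Big)\le\frac{\mathrm{Var}\,\xi}{2\sigma^2}.\tag{4}$$

**Lemma 5 (Patches).** *Let $f(X)$ have dimension $d$, and let $\kappa\in(0,\frac12)$. There are finitely many disjoint compact sets $C_j$ of positive mass in the open simplex, convex relatively open sets $O_j\supset C_j$ in the open simplex, invertible matrices $A_j$, and orthogonal projections $\Pi_j$ of ranks $d_j$, with the following properties.*

*Put $J=j$ when $f\in C_j$. Otherwise put $J=0$, with $d_0=0$ and $\Pi_0=A_0=0$. Write $\Pi_j^\perp=\mathrm{Id}-\Pi_j$, $W=\Pi_JA_Jf$ and $d_\kappa=\mathbb E\,d_J$.*

1. *$P(J=0)\le\kappa$ and $d-\kappa K\le d_\kappa\le d$.*
2. *For $p,q\in O_j$, $B(p,q)$ lies between $(1-\kappa)|A_j(p-q)|^2$ and $(1+\kappa)|A_j(p-q)|^2$. Vectors in $A_j^{-1}\mathrm{range}(\Pi_j)$ have coordinate sum zero.*
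3. *For $p,q\in C_j$, both $v=A_j(p-q)$ and $v=\psi(p)-\psi(q)$ satisfy $|\Pi_j^\perp v|\le\kappa|\Pi_jv|$.*
4. *If $d_j\ge1$, then given $J=j$ the vector $W$ has a bounded density on $\mathrm{range}(\Pi_j)$.*
5. *$H(J\mid S)\to0$ uniformly over random variables $S$ as $\mathbb E\,\mathrm{Var}(V\mid S)\to0$.*

*Proof.* At a point $p_0$ of one of the manifolds, take $A=\psi'(p_0)$ and let $\Pi$ project onto the image under $A$ of the tangent space. On a small enough neighbourhood, property 2 follows from (3), property 3 follows from $C^1$ smoothness, and $\Pi A$ is a $C^1$ chart.

Countably many such neighbourhoods cover the manifolds. Intersect them with disjoint carriers of the $\mu_i$, make them disjoint, and split them into pieces on which the density in the chart is bounded. Keeping finitely many pieces and using inner regularity gives properties 1–4.

For property 5, fix $\gamma>0$. Choose a compact $C_0$, disjoint from the other $C_j$, that carries all but $\gamma$ of the remaining mass. The sets $\psi(C_j)$, $j\ge0$, are at positive distances from one another. Selecting the one nearest to $\mathbb E[V\mid S]$ recovers $J$ with error at most $\gamma+o(1)$. Fano's inequality finishes the proof. ∎

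Since $\mathrm{Var}\,\xi=\frac12\mathbb E|\xi-\xi'|^2$ for an independent copy $\xi'$, property 3 shows that under any law of $f$ on $C_j$,
$$\mathrm{Var}(\Pi_j^\perp V)\le\kappa^2\,\mathrm{Var}\,V,\qquad\mathrm{Var}(\Pi_j^\perp A_jf)\le\kappa^2\,\mathrm{Var}\,W.\tag{5}$$
Below, $o(1)$ refers to $t\downarrow0$ with the patches and other parameters fixed. These errors are uniform over the posteriors and edits under consideration.

### A.2 Proof of the upper bound in Theorem 1

**Lemma 6 (Decoder).** *There are maps $g_t:\mathbb R^K\to\Delta$ with the following properties. Let $p$ be in the open simplex, $p'\in\Delta$, and $v=\psi(p)+tw$.*

*(a) For each $\lambda\ge1$, with $C_\lambda$ depending only on $\lambda$ and $K$,*
$$B(p',g_t(v))\le(1+1/\lambda)B(p',p)+C_\lambda t^2(1+|w|)^{2\lambda+2}.$$

*(b) Uniformly for $p$ in a compact subset of the open simplex, bounded $w$, and $B(p',p)\le t$,*
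$$B(p',g_t(v))\le B(p',p)-2t\langle\psi'(p)(p'-p),w\rangle+t^2|w|^2+o(t^2).$$

*Proof.* For Brier loss, project onto $\Delta$ and expand $|p'-p-tw|^2$.

For log loss, put $r_y=(v_y^2+t^2)/2$, $g_t(v)=r/\sum_yr_y$ and $x_y=p_y/r_y$. Since $\log z\le z-1$,
$$B(p',g_t(v))\le B(p',p)+\sum_yp'_y\log x_y+\sum_y(r_y-p_y).\tag{6}$$

For (a), the variational formula for relative entropy gives
$$\lambda\sum_yp_y'\log x_y\le B(p',p)+\sum_yp_y(x_y^\lambda-1).$$
Hence the right side of (6) is at most $(1+1/\lambda)B(p',p)+\sum_yr_y\varphi(x_y)$, where $\varphi(x)=x(x^\lambda-1)/\lambda+1-x$. We have $\varphi(1)=\varphi'(1)=0$ and $\varphi''(x)=(\lambda+1)x^{\lambda-1}$. From $2p_y=(v_y-tw_y)^2$ we obtain
$$x_y\le1+w_y^2,\qquad r_y(x_y-1)^2=\frac{(p_y-r_y)^2}{r_y}\le\tfrac12t^2(1+|w_y|)^4.$$
Taylor's theorem for $\varphi$ now gives (a).

For (b), we have $r_y=p_y+t\sqrt{2p_y}\,w_y+O(t^2)$. Therefore
$$\log x_y=-2t(\psi'(p)w)_y+O(t^2),\qquad\sum_y(p_y\log x_y+r_y-p_y)=t^2|w|^2+O(t^3).$$
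Substitute these into (6) and use $|p'-p|=O(\sqrt t)$. ∎

Fix $\sigma>0$, let $Z=V+\sigma tG$, and let $\eta\in\mathcal N_{\alpha t^2}$. The patches enter only the analysis.

**Cost.** Fix $R>0$. Let $v^*$ be a measurably chosen nearest point to $Z$ in $\bigcup_j\psi(C_j)$, lying in patch $j^*$. Put
$$\widehat V=\begin{cases}v^*+\Pi_{j^*}(Z-v^*),&|Z-v^*|\le Rt,\\ Z,&\text{otherwise},\end{cases}\qquad w=\frac{\widehat V-V}t.$$
We always have $|w|\le R+\sigma|G|$.

Consider the event $\Gamma=\{J\ge1,\ B(\eta,f)\le t,\ \sigma|G|\le R\}$. On it, $|v^*-V|\le2Rt$, so $j^*=J$ for small $t$. Hence
$$w=\sigma\Pi_JG+\Pi_J^\perp(v^*-V)/t.$$
The two terms are orthogonal, and the second has norm at most $2\kappa R$.

Let $\zeta=\psi'(f)(\eta-f)/t$. By (3), $\mathbb E[|\zeta|^2;\Gamma]\le\alpha+o(1)$. By the symmetry of $G$, $\mathbb E[\langle\zeta,\Pi_JG\rangle;\Gamma]=0$. Also $P(B(\eta,f)>t)\le\alpha t$. Predict with $g_t(\widehat V)$, applying Lemma 6(b) on $\Gamma$ and Lemma 6(a) off it:
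$$\begin{aligned}\frac{\mathrm{Cost}_\eta(Z)}{t^2}\le{}&(1+1/\lambda)\alpha+d\sigma^2+4\kappa R\sqrt\alpha+4\kappa^2R^2\\&+C_\lambda\,\mathbb E\big[(1+R+\sigma|G|)^{2\lambda+2}(\kappa+\mathbf 1\{\sigma|G|>R\})\big]+o(1).\end{aligned}$$
Let $t\to0$, $\kappa\to0$, $R\to\infty$ and $\lambda\to\infty$, in this order. We obtain
$$\limsup_{t\downarrow0}\ \sup_\eta\ \mathrm{Cost}_\eta(Z)/t^2\le\alpha+d\sigma^2.\tag{7}$$

**Leakage.** Let $\mathrm{Cost}_\eta(T)\le\varepsilon t^2$. Put $q=\mathbb E[\eta\mid T]$ and $\xi=(V-\psi(q))/t$. By (2) and Minkowski's inequality, $\mathbb E|\xi|^2\le2\rho^2$.

Set $J'=J$ if both $B(\eta,f)\le t$ and $B(\eta,q)\le t$, and $J'=0$ otherwise. Then $P(J'\ne J)\le(\alpha+\varepsilon)t$, so property 5 gives $H(J'\mid T)=o(1)$. On $\{J'\ge1\}$, both $\eta$ and $q$ are within $O(\sqrt t)$ of $f\in\bigcup_jC_j$. Thus (3) and Minkowski's inequality give
$$\mathbb E[|\xi|^2;J'\ge1]\le\rho^2+o(1).$$

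Let $\Sigma=\mathrm{Cov}(\xi\mid T,J')=t^{-2}\mathrm{Cov}(V\mid T,J')$. Since $G$ is independent of $(X,T,J')$, (4) yields
$$I(X;Z\mid T)\le H(J'\mid T)+\tfrac12\,\mathbb E\log\det(\mathrm{Id}+\Sigma/\sigma^2).$$
On $\{J'=j\ge1\}$, bound the determinant by the product of those of its diagonal blocks for $\Pi_j$ and $\Pi_j^\perp$. By (5) and the AM–GM inequality, half its logarithm is at most
$$F(d_j,\mathrm{tr}\,\Sigma/\sigma^2)+\kappa^2\,\mathrm{tr}\,\Sigma/(2\sigma^2).$$
On $\{J'=0\}$, which has probability at most $2\kappa$ for small $t$, use the bound $F(K,\mathrm{tr}\,\Sigma/\sigma^2)$. Jensen's inequality gives
$$I(X;Z\mid T)\le F(d,\rho^2/\sigma^2)+\kappa^2\rho^2/\sigma^2+F(2\kappa K,2\rho^2/\sigma^2)+o(1).$$
Letting $t\to0$ and then $\kappa\to0$,
$$\limsup_{t\downarrow0}\ \sup_{\eta,T}\ I(X;Z\mid T)\le F(d,\rho^2/\sigma^2).\tag{8}$$

By (7), every $\sigma^2<(\beta-\alpha)/d$ is feasible for small $t$. As $\sigma^2$ increases to this value, the right side of (8) decreases to $P_\star$. Inequality (1) and a diagonal choice of $\sigma_t$ prove the upper bound. ∎

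### A.3 Removing shared randomness

The converses are easiest to describe when the posterior, the attribute, and the oracle share a random seed. We show here that this seed can be replaced by a function of $X$.

Let $U$ be uniform on $[0,1]$ and independent of $(X,Z)$. A *seeded triple* $(\tilde\eta,\tilde E,\tilde T)$ consists of measurable functions of $(X,U)$. The first takes values in $\Delta$, and the other two in standard Borel spaces. Define $\mathrm{Cost}_{\tilde\eta}$ as before. Call the triple *$(\alpha,\varepsilon)$-admissible* if:

- $\mathrm{Cost}_{\tilde\eta}(\tilde T)<\varepsilon$ and $I(\tilde E;\tilde T)<\infty$;
- either $\tilde\eta=f$, or $B(\tilde\eta,f)$ is bounded with mean less than $\alpha$.

Partition the feature space into $N$ cells of mass $1/N$, and give the cells independent uniform seeds. Let $u_N(x)$ be the seed of the cell containing $x$, and put $\eta_N(x)=\tilde\eta(x,u_N(x))$.

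**Lemma 7 (Purification).** *Let $Z$ be an edit and $\varepsilon>0$.*

*(a) If $I(X;Z)=\infty$, then $\mathrm{Reg}_\eta(Z;\varepsilon)=\infty$ for every $\eta$.*

*(b) For an admissible triple, $\eta_N\in\mathcal N_\alpha$ with probability tending to one over the seeds. If $I(X;Z)<\infty$ and $\gamma>0$, then with probability tending to one also*
$$|\mathrm{Cost}_{\eta_N}(Z)-\mathrm{Cost}_{\tilde\eta}(Z)|\le\gamma,\qquad\mathrm{Reg}_{\eta_N}(Z;\varepsilon)\ge I(\tilde E;Z)-I(\tilde E;\tilde T)-\gamma.$$
*These conclusions survive arbitrary changes to a fixed number of seeds.*

*(c) For an admissible triple with $\tilde\eta=f$ and finite-valued $\tilde E$,*
$$\mathrm{Reg}^{\rm acc}_f(Z;\varepsilon)\ge\mathrm{Acc}(\tilde E\mid Z)-\mathrm{Acc}(\tilde E\mid\tilde T).$$

*Proof.* (a) By uniform continuity of $\Phi$, some finite quantization $T$ of $\eta$ has cost at most $\varepsilon$. Then $I(E;T)\le H(T)<\infty$ for all $E$. On the other hand, $I(X;Z)$ is the supremum of $I(E;Z)$ over finite quantizations $E$ of $X$.

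(b) We may assume $\tilde E$ and $\tilde T$ are finite-valued. Indeed, along refining finite quantizations that generate their σ-fields, $I(\tilde E;Z)$ converges to its original value, as does the oracle's cost by martingale convergence. Quantization cannot increase the oracle's leakage.

Define $E_N$ and $T_N$ by substituting $u_N(X)$ for $U$. For bounded measurable $\phi$ and a probability measure $\nu$, independence of the seeds gives
$$\mathbb E_{\rm seeds}\Big|\int\phi(x,u_N(x))\,\nu(dx)-\iint\phi(x,u)\,du\,\nu(dx)\Big|^2\le\|\phi\|_\infty^2\max_{\text{cells }Q}\nu(Q).\tag{9}$$
If $\nu\ll P_X$, the maximum tends to zero. Changing $n$ seeds moves the first integral by at most $2n\|\phi\|_\infty\max_Q\nu(Q)$.

First take $\nu=P_X$. The law of $(E_N,T_N)$, the vectors $\mathbb E[\eta_N\mathbf 1\{T_N=i\}]$, and the numbers $\mathbb E\Phi(\eta_N)$ and $\mathbb EB(\eta_N,f)$ converge in probability to their seeded counterparts. Hence so do $I(E_N;T_N)$ and $\mathrm{Cost}_{\eta_N}(T_N)$. Admissibility gives $\eta_N\in\mathcal N_\alpha$ and feasibility of $T_N$ with probability tending to one.

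If $I(X;Z)<\infty$, then $P_{X\mid Z=z}\ll P_X$ for almost every $z$. Apply (9) to these measures and integrate over $z$. It follows that $\mathbb E[\eta_N\mid Z]$ and $P(E_N=\cdot\mid Z)$ converge in mean square, jointly over $Z$ and the seeds, to their seeded counterparts. Both $\Phi$ and entropy are uniformly continuous on finite simplices. Hence $\mathrm{Cost}_{\eta_N}(Z)$ and $I(E_N;Z)$ converge in probability.

(c) Quantize $\tilde T$ as above and fix an optimal probe for $\tilde E$ given $Z$. Its accuracy on $E_N$ is an integral of the form in (9) with $\nu=P_X$, so it converges. The cost and probe accuracy of $T_N$ converge as in (b). ∎

### A.4 Proof of the lower bound in Theorem 1

**Proposition 8 (A hard instance).** *In the setting of Theorem 1, fix $\gamma>0$. For all small $t$ there is an $(\alpha t^2,\varepsilon t^2)$-admissible triple with $\mathbb E[\tilde\eta\mid X]=f$ such that every edit $Z$ with $\mathrm{Cost}_{\tilde\eta}(Z)\le\beta t^2$ satisfies*
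$$I(\tilde E;Z)-I(\tilde E;\tilde T)\ge P_\star-\gamma.$$

*Proof.* Fix $\tau,b>0$ with $db^2<\varepsilon$. Fix $a\ge0$ with $da^2<\alpha$, or $a=0$ if $\alpha=0$. Put $c=a+b$ and take patches with $\kappa$ small.

Generate a standard Gaussian $G$ from the seed $U$, and write $G_J=\Pi_JG$. On $\{J\ge1\}$ define
$$E_1=W+\tau tG_J,\qquad T_1=W-ctG_J,$$
$$\tilde E=(J,E_1),\qquad\tilde T=(J,T_1),\qquad\tilde\eta=f-atA_J^{-1}G_J\mathbf 1\{|G|\le t^{-1/2}\}.$$
On $\{J=0\}$ put $\tilde E=(0,0)$, $\tilde T=(0,f)$ and $\tilde\eta=f$.

**Budgets.** For small $t$, we have $\tilde\eta\in O_J$ on $\{J\ge1\}$. Symmetry gives $\mathbb E[\tilde\eta\mid X]=f$. By property 2, $B(\tilde\eta,f)$ is bounded with mean at most $(1+\kappa)da^2t^2$.

On $\{J\ge1\}$,
$$\Pi_JA_J\tilde\eta-T_1=tG_J\big(b+a\mathbf 1\{|G|>t^{-1/2}\}\big),\qquad\Pi_J^\perp A_J\tilde\eta=\Pi_J^\perp A_Jf.$$
Also $\mathbb E\,\mathrm{Var}(W\mid\tilde T)\le dc^2t^2$, and the oracle has no cost on $\{J=0\}$. Since each $O_j$ is convex, property 2 and (5) give
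$$\mathrm{Cost}_{\tilde\eta}(\tilde T)\le(1+\kappa)\big(db^2+\kappa^2dc^2+o(1)\big)t^2.$$
Both budget conditions therefore hold for small $\kappa$ and $t$.

**What $Z$ must reveal.** By (2), $\mathbb E\,\mathrm{Var}(V\mid Z)\le2(\sqrt\alpha+\sqrt\beta)^2t^2$. Hence $H(J\mid Z)=o(1)$.

Put $M_j=t^{-2}\,\mathbb E[\mathrm{Var}(W\mid Z,J)\mid J=j]$, with $M_0=0$. Because $G$ is independent of $(X,Z)$,
$$\beta t^2\ge\mathrm{Cost}_{\tilde\eta}(Z,J)\ge(1-\kappa)\,\mathbb E\,\mathrm{Var}(\Pi_JA_J\tilde\eta\mid Z,J)=(1-\kappa)\big(\mathbb EM_J+d_\kappa a^2-o(1)\big)t^2.$$
Thus
$$\mathbb EM_J\le\frac\beta{1-\kappa}-d_\kappa a^2+o(1).\tag{10}$$

**Comparing leakage.** Condition on $J=j$ with $d_j\ge1$, and let $h$ denote differential entropy on $\mathrm{range}(\Pi_j)$. The maximum-entropy bound gives
$$h(E_1\mid Z)\le\frac{d_j}2\log\big(2\pi e\,t^2(\tau^2+M_j/d_j)\big).\tag{11}$$

The linear map $(W,G_j)\mapsto(E_1,T_1)$ has determinant of modulus $(t(\tau+c))^{d_j}$. Therefore
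$$h(E_1\mid T_1)=\frac{d_j}2\log\big(2\pi e\,t^2(\tau+c)^2\big)+h(W)-h(T_1).\tag{12}$$
Here $h(W)$ is finite, because $W$ is bounded and has a bounded density. In particular $I(\tilde E;\tilde T)<\infty$, which completes the check of admissibility.

As $t\to0$, $T_1\to W$ in $L^2$. Relative entropy with respect to a fixed Gaussian is weakly lower semicontinuous, and the second moments converge. Hence $h(T_1)\le h(W)+o(1)$. Subtracting (11) from (12) now gives
$$I(E_1;Z\mid J=j)-I(E_1;T_1\mid J=j)\ge d_j\log(1+c/\tau)-F(d_j,M_j/\tau^2)-o(1).$$
When $d_j=0$, the attribute is constant given $J=j$ and contributes nothing.

Both $\tilde E$ and $\tilde T$ determine $J$, so
$$I(\tilde E;\tilde T)=H(J)+I(\tilde E;\tilde T\mid J),\qquad I(\tilde E;Z)=H(J)-H(J\mid Z)+I(\tilde E;Z\mid J).$$
Average over $j$, and use the concavity of $F$ together with (10):
$$I(\tilde E;Z)-I(\tilde E;\tilde T)\ge d_\kappa\log\Big(1+\frac c\tau\Big)-F\Big(d_\kappa,\frac{\beta/(1-\kappa)-d_\kappa a^2}{\tau^2}\Big)-o(1).$$

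Put $\ell=(\beta-\alpha)/d$ and $c_0=\rho/\sqrt d$, and choose $\tau=\ell/c_0$. Let $t\to0$, then $\kappa\to0$, and then $(a,b)\to(\sqrt{\alpha/d},\sqrt{\varepsilon/d})$. The right side tends to
$$\frac d2\log\frac{(\tau+c_0)^2}{\tau^2+\ell}=\frac d2\log\Big(1+\frac{c_0^2}\ell\Big)=P_\star.$$
Suitable fixed values of $a$, $b$ and $\kappa$ therefore prove the proposition. ∎

Now let $Z$ be feasible for $\mathrm{Price}(\alpha t^2,\varepsilon t^2,\beta t^2)$. By Lemma 7(a) we may assume $I(X;Z)<\infty$. Feasibility and Lemma 7(b) force $\mathrm{Cost}_{\tilde\eta}(Z)\le\beta t^2$. Proposition 8 and Lemma 7(b) then supply a posterior in $\mathcal N_{\alpha t^2}$ under which $Z$ has regret at least $P_\star-2\gamma$. This completes the proof of Theorem 1. ∎

### A.5 Proof of Theorem 2

Write $\mathcal I(s)=I(V;Z_s)$. Since $V$ is bounded, $m$ is continuous and nonincreasing, with $m(s)\le K/s$. We use the I–MMSE identity $\mathcal I'(s)=m(s)/2$ [Guo et al., 2005].

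**Lemma 9 (Replica oracle).** *Suppose $I(X;Z)<\infty$, $\mathbb E\,\mathrm{Var}(V\mid Z)\le b<u$, and $s(u)>0$. Put $s_0=(1-b/u)s(u)$ and $m_0=m(s_0)\ge u$. For each $\pi\in(0,1]$ there are seeded variables $\tilde E$ and $\tilde T\in\psi(\Delta)$, with $I(\tilde E;\tilde T)<\infty$, such that*
$$\mathbb E|V-\tilde T|^2=2\pi m_0,\qquad I(\tilde E;Z)-I(\tilde E;\tilde T)\ge\pi s_0m_0/4.$$

*Proof.* Let $s_1=s(u)$. By (4), applied conditionally on $Z$,
$$\mathcal I(s_1)\le I(V;Z)+I(V;Z_{s_1}\mid Z)\le I(V;Z)+s_1b/2.$$
The I–MMSE identity gives $\mathcal I(s_1)-\mathcal I(s_0)\ge(s_1-s_0)u/2=s_1b/2$. Hence
$$I(V;Z)\ge\mathcal I(s_0).\tag{13}$$

Use the seed to generate $Z_{s_0}$, and then to draw $V'$ from the posterior of $V$ given $Z_{s_0}$. The variables $V$ and $V'$ are conditionally i.i.d. given $Z_{s_0}$. So $\mathbb E|V-V'|^2=2m_0$ and
$$\mathcal I(s_0)=I(V';Z_{s_0},V)=I(V';V)+I(V';Z_{s_0}\mid V).$$

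Let $\bar Z=\mathbb E[Z_{s_0}\mid V,V']$. The relative entropy of a law with respect to $N(v,\mathrm{Id})$ is at least half the squared distance from its mean to $v$. Using this and exchangeability,
$$I(V';Z_{s_0}\mid V)\ge\tfrac14\mathbb E\big[|\bar Z-\sqrt{s_0}V|^2+|\bar Z-\sqrt{s_0}V'|^2\big]\ge\tfrac18s_0\,\mathbb E|V-V'|^2=\tfrac14s_0m_0.$$
With (13), this gives $I(V;Z)-I(V;V')\ge s_0m_0/4$.

Finally, use the seed to toss an independent coin with success probability $\pi$. On success put $(\tilde E,\tilde T)=(V,V')$. Otherwise put $(\tilde E,\tilde T)=(*,V)$, where $*$ is a new symbol. The coin is independent of $Z$. It is also independent of $\tilde T$, because $V$ and $V'$ have the same law. Hence $I(\tilde E;Z)=\pi I(V;Z)$ and $I(\tilde E;\tilde T)=\pi I(V;V')$. ∎

**Part (a).** Here $V=f$. Predicting with $\mathbb E[V\mid Z_{s(u)}]$ and applying Minkowski's inequality gives the cost bound. Any oracle satisfies $\mathbb E\,\mathrm{Var}(V\mid T)\le\rho^2$, so (1) and (4) give the regret bound.

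For the lower bound, we may assume $s(u)>0$. Let $Z$ be feasible with $I(X;Z)<\infty$. Since $f\in\mathcal N_\alpha$, Lemma 9 applies with $b=\beta$. Take $\pi<\rho^2/(2m_0)$, noting that $\rho^2/(2m_0)\le1$, and put
$$\tilde\eta=\frac{\sqrt\varepsilon}\rho V+\frac{\sqrt\alpha}\rho\tilde T\in\Delta.$$
Then $\mathrm{Cost}_{\tilde\eta}(\tilde T)\le\mathbb E|\tilde\eta-\tilde T|^2<\varepsilon$. Also $\mathbb E|\tilde\eta-V|^2<\alpha$, unless $\alpha=0$, in which case $\tilde\eta=f$. So the triple is admissible. By Lemma 7(b), the worst-case regret of $Z$ is at least $\pi s_0m_0/4$. Letting $\pi\uparrow\rho^2/(2m_0)$ gives $\rho^2s_0/8$, as claimed.

**Part (b).** For any $S$, put $v(S)=\frac12\mathbb E\,\mathrm{Var}(V\mid S)=\sum_y\mathbb E\,\mathrm{Var}(\sqrt{f_y}\mid S)$. We claim that
$$v(S)\le\mathrm{Cost}_f(S)\le v(S)\Big(2+\log\frac K{v(S)}\Big).\tag{14}$$
The left inequality follows from (2).

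For the right, write $\mathrm{Ent}(g)=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$. The lemma of Rothaus [1985] states that
$$\mathrm{Ent}(g^2)\le\mathrm{Ent}((g-\mathbb Eg)^2)+2\,\mathrm{Var}\,g.$$
For $0\le g\le1$, the first term on the right is at most $\mathrm{Var}\,g\cdot\log(1/\mathrm{Var}\,g)$. Apply this to $g=\sqrt{f_y}$ given $S$, sum over $y$, and use Jensen's inequality. This proves (14), whose upper bound is increasing for $v(S)\le eK$.

The edit $Z_{s(4\beta)}$ has $v\le2\beta$, so its cost is at most $\Lambda\beta$. By (1), (4) and (14), its regret is at most $\varepsilon\,s(4\beta)$.

For the converse, assume $s(4\beta)>0$ and let $Z$ be feasible with $I(X;Z)<\infty$. Apply Lemma 9 with $b=2\beta$, $u=4\beta$ and $\pi<\varepsilon/(\Lambda m_0)\le1$. Then $v(\tilde T)<\varepsilon/\Lambda$, so (14) gives
$$\mathrm{Cost}_f(\tilde T)<\frac\varepsilon\Lambda\Big(\frac\Lambda2+\log\Lambda\Big)\le\varepsilon.$$
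Apply Lemma 7(b) with $\tilde\eta=f$, and let $\pi$ increase to its bound. This yields $\mathrm{Price}(0,\varepsilon,\beta)\ge\varepsilon\,s(4\beta)/(8\Lambda)$. ∎

### A.6 Proof of Theorem 3

**Upper bound.** Pinsker's and Jensen's inequalities give
$$\mathrm{Acc}(E\mid Z)\le\mathrm{Acc}(E\mid Z,T)\le\mathrm{Acc}(E\mid T)+\sqrt{I(E;Z\mid T)/2}.$$
For the edit of Theorem 1, (1) and (8) bound the last term by $\sqrt{P_\star/2}+o(1)\le\theta/2+o(1)$.

**Lower bound.** Let $\mathrm{Cost}_f(Z)\le\beta t^2$. Fix $a\in(0,1]$ and $0<L<4\sqrt\varepsilon/a$, and take patches with $\kappa$ small. As before, $H(J\mid Z)=o(1)$ and $\mathbb E\,\mathrm{Var}(W\mid Z,J)\le\beta t^2/(1-\kappa)$.

Fix an orthonormal basis of each $\mathrm{range}(\Pi_j)$. On each patch, let $w$ be the coordinate of $W$ with the smallest mean conditional variance given $(Z,J)$. Then $\hat w=\mathbb E[w\mid Z,J]$ satisfies
$$\mathbb E[(w-\hat w)^2;J\ge1]\le\frac{\beta t^2}{(1-\kappa)d}.$$

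Let $\chi$ have period one, with $\chi=1$ on $[\frac14,\frac34)$ and $\chi=-1$ on the rest of $[0,1)$. Its primitive $\Psi(x)=\int_0^x\chi$ is periodic and satisfies $|\Psi|\le\frac14$. For a phase $\omega\in[0,1)$, put $x=w/(Lt)+\omega$ and $\hat x=\hat w/(Lt)+\omega$.

On $\{J\ge1\}$, use the seed to draw $\tilde E\in\{\pm1\}$ with
$$P(\tilde E=e\mid X)=\tfrac12\big(1+ea\chi(x)\big).$$
Let $\tilde T$ be $(J,W)$ with the coordinate $w$ replaced by $w+\tilde EaLt\,\Psi(x)$. On $\{J=0\}$, let $\tilde E$ be a fair sign and $\tilde T=(0,f)$. By property 2 and (5), for small $\kappa$,
$$\mathrm{Cost}_f(\tilde T)\le(1+\kappa)(1+\kappa^2)a^2L^2t^2/16<\varepsilon t^2.$$

*The oracle erases the attribute.* Suppose first that, given $J$ and the other coordinates, the density of $x$ is constant on each interval $[k,k+1)$. Given such an interval, $\tilde E$ is fair. Given also $\tilde E=e$, the fractional part of $x$ has distribution function $y+ea\Psi(y)$. So $x+ea\Psi(x)$ is uniform on the interval for both values of $e$, and $\tilde T$ is independent of $\tilde E$.

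The actual density differs from its averages over these intervals by $o(1)$ in $L^1$, by continuity of translations. This holds uniformly in the phase and the coordinate chosen. Hence $\mathrm{Acc}(\tilde E\mid\tilde T)=\frac12+o(1)$.

*The edit exposes it.* The probe $\chi(\hat x)$ has accuracy $\frac12+\frac a2\mathbb E[\chi(x)\chi(\hat x);J\ge1]$. For a uniformly random phase, the two signs differ with probability at most $2|x-\hat x|$. Replacing $J$ by its best estimate from $Z$ changes the accuracy by $o(1)$. So some phase gives
$$\mathrm{Acc}(\tilde E\mid Z)\ge\frac12+\frac a2\Big(1-\kappa-\frac4L\sqrt{\frac\beta{(1-\kappa)d}}\Big)-o(1).$$

Apply Lemma 7(c), and let $t\to0$, $\kappa\to0$ and $L\uparrow4\sqrt\varepsilon/a$. The limit inferior of the price is at least $\frac a2(1-a/\theta)$. Taking $a=\min\{1,\theta/2\}$ gives $c(\theta)$. ∎

### A.7 Proof of Theorem 4

Take the triple of Proposition 8 with tolerance $\gamma/2$, and compare two experiments.

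In the first, draw the $N$ seeds and then draw $S$ from $(P_X,\eta_N)$.

In the second, draw $S=(X_i,Y_i)_{i\le n}$ from $(P_X,f)$. If the $X_i$ lie in distinct cells, draw the seed of the cell containing $X_i$ from the conditional law of $U$ given $(X_i,Y_i)$ in the model $Y\sim\tilde\eta(X,U)$. Draw all remaining seeds independently and uniformly.

Since $\mathbb E[\tilde\eta\mid X]=f$, the two joint laws of sample and seeds agree on the event that the cells are distinct. Their total variation distance is therefore at most $n^2/N$.

In the second experiment, the law of $S$ does not depend on $N$. Condition on $S$, which fixes $Z_S$, and apply Lemma 7 with at most $n$ altered seeds. With probability tending to one, $\eta_N\in\mathcal N_{\alpha t^2}$ and the relevant conclusion below holds.

- If $I(X;Z_S)=\infty$, the regret is infinite.
- If $I(X;Z_S)<\infty$ and $\mathrm{Cost}_{\tilde\eta}(Z_S)>\beta t^2$, then $\mathrm{Cost}_{\eta_N}(Z_S)>\beta t^2$.
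- In the remaining case, Proposition 8 gives $\mathrm{Reg}_{\eta_N}(Z_S;\varepsilon t^2)\ge P_\star-\gamma$.

By bounded convergence over $S$, the joint probability of these conclusions tends to one in the second experiment, and hence in the first. For large $N$, Fubini's theorem supplies fixed seeds for which $\eta_N\in\mathcal N_{\alpha t^2}$ and the stated alternative holds with probability at least $1-\gamma$ over the sample. ∎
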